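\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newenvironment{prf}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\newcommand\K{\mathbf{K}}\newcommand\D{\mathbf{D}}
\newcommand\m{\mathbf{m}}\newcommand\E{\mathbf{E}}
\newcommand\I{\mathbf{I}}\newcommand\tb{\mathbf{t}}
\newcommand\dbar{\overline{\mathbf{d}}}
\newcommand\ch{\mathcal{H}}\newcommand\A{\mathcal{A}}
\newcommand\N{\mathbb{N}}\newcommand\R{\mathbb{R}}
\newcommand\IS{\{0,1\}^\infty}
\newcommand\lea{<^+}\newcommand\gea{>^+}\newcommand\eqa{=^+}
\newcommand\lem{\stackrel{\ast}{<}}
\newcommand\gem{\stackrel{\ast}{>}}
\newcommand\eqm{\stackrel{\ast}{=}}

\begin{document}
\title{The Outlier Theorem: Exact Tails and Bounded Gaps}
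\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outlier of level $n$ is a sequence whose randomness deficiency, with respect to a computable measure $\mu$, exceeds $n$. Epstein proved that a computable non-atomic measure $\lambda$ gives these outliers mass at least $2^{-n-\K(n,\mu,\lambda)-O(1)}$. We determine this mass up to a constant factor, for every pair of computable measures with no common atom. We then remove $\lambda$ from the bound for dynamical systems. If $T$ is a total computable map, any $2^{n+\K(n,\mu,T)+O(1)}$ distinct consecutive states of any orbit include an outlier of level $n$. Hence the bound holds, with $T$ in place of $\lambda$, for every $T$-invariant measure that gives no mass to periodic points, computable or not. We also give a lower bound, optimal in the worst case, on the number of outliers that a computable sampling method produces.
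\end{abstract}

\section{Introduction}
A sequence $\alpha\in\IS$ is an outlier for a computable measure $\mu$ when its randomness deficiency $\D(\alpha|\mu)=\sup_{x\sqsubset\alpha}(-\log\mu(x)-\K(x))$ is large. Here $\K$ is prefix complexity. Epstein \cite[Theorem A]{Eps22a} proved that every computable non-atomic measure $\lambda$ produces outliers:
\begin{equation}\label{eq:old}
\lambda\{\alpha:\D(\alpha|\mu)>n\}>2^{-n-\K(n,\mu,\lambda)-O(1)}.
\end{equation}
This was later carried over to computable metric spaces, with the same rate in $n$ \cite{Eps23}. We replace it by a two-sided estimate. Let $L=d\lambda/d\mu$ be the likelihood ratio, equal to $\infty$ on the singular part of $\lambda$. The sign $\lem$ hides a factor that depends only on the universal machine.\medskip

\noindent\textbf{Theorem A.} \textit{For computable measures $\mu$ and $\lambda$ over $\IS$ with no common atom, and $n\in\N$,
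$$\min_{r\in\N}\Big(2^{r-n-\K(n,r,\mu,\lambda)}+\lambda\{L>2^r\}\Big)\lem\lambda\{\D(\cdot|\mu)>n\}\lem\min_{r\in\N}\Big(2^{r-n-\K(n,r|\mu,\lambda)}+\lambda\{L>2^r\}\Big).$$}

For fixed $\mu$ and $\lambda$, the two sides agree up to a constant factor. Inequality (\ref{eq:old}) follows, and it has the correct order only when $\lambda\leq C\mu$ for some constant $C$. Otherwise the true mass can be exponentially larger.

\subsection{Dynamical Systems}
Inequality (\ref{eq:old}) is applied in \cite{Eps22a} to the invariant measure of an ergodic system, where it bounds the frequency of outliers on almost every orbit. An uncomputable $\lambda$ is allowed there at the cost of its information $\I(\lambda:\ch)$ with the halting sequence, which can be infinite.

Ergodicity is dropped in \cite{Eps22b}. For a computable map and a computable starting measure under which almost all orbits are infinite, almost every $\alpha$ has the following property. Among its first $2^m$ states, at least $2^k$ have deficiency above $m-k-O(\log m)-s_\alpha$, for every $k<m$. The constant $s_\alpha$ is controlled by $\I(\alpha:\ch)$. The result for flows in \cite{Eps23} likewise assumes $\I(\alpha:\ch)<\infty$. We show that for computable dynamics, neither a starting measure nor an information term is needed.\medskip

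\noindent\textbf{Theorem B.} \textit{There is a constant $c$, depending only on the universal machine, with the following property. Let $\mu$ be a computable measure, let $T:\IS\to\IS$ be total computable, and let $N=2^{n+\K(n,\mu,T)+c}$. For every $\alpha$, if $\alpha,T\alpha,\dots,T^{N-1}\alpha$ are distinct, then one of them has $\D(\cdot|\mu)>n$.}\medskip

So outliers recur with bounded gaps on every infinite orbit. The map need not be invertible or preserve $\mu$. One consequence is that every non-atomic shift-invariant measure $\lambda$, computable or not, satisfies
$$\lambda\{\alpha:\D(\alpha|\mu)>n\}>2^{-n-\K(n,\mu)-O(1)},$$
with a constant that depends on neither $\lambda$ nor $\mu$.

\subsection{Sampling Methods}
A continuous sampling method is a randomized algorithm that, on input $N$, almost surely writes $N$ distinct infinite sequences. Theorems B and 5 of \cite{Eps22a} find one outlier in a sample, except with doubly exponentially small probability. Their deficiency is conditional on the sample size. We count the outliers of a given unconditional level.\medskip

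\noindent\textbf{Theorem C.} \textit{There is $c>0$, depending only on the universal machine, with the following property. For a computable measure $\mu$, a continuous sampling method $A$, and $n,i\in\N$, put $R=c\,2^{i-n}\sum_{t\geq i}2^{-\K(n,\mu,A,t)}$. Then
$$\Pr\big(\text{fewer than $R$ members of $A(2^i)$ have }\D(\cdot|\mu)>n\big)\leq 2e^{-R}.$$}

\subsection{Other Results}
Theorem B extends to maps whose iterates are defined $\mu$-almost everywhere, and to computable metric spaces. This removes the information hypothesis from the outlier bound for flows in \cite{Eps23}, at every point that the flow moves. The gap in Theorem B is optimal in $n$, and the theorem fails for general partial maps. We also strengthen the discrete outlier theorem of \cite{Eps22a}, and find the optimal form of (\ref{eq:old}) for a computable sequence of non-atomic measures.

\section{Conventions}
We take $\N=\{0,1,\dots\}$ and logarithms to base 2. All measures are probability measures. We write $x\sqsubset\alpha$ if the string $x$ is a prefix of $\alpha$. The cylinder of $x$ is $\Gamma_x$, and $\mu(x)=\mu(\Gamma_x)$. A set is effectively open if it is the union of an enumerable set of cylinders. The bracket $[\cdot]$ is 1 on true statements and 0 on false ones.

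The relations $\lea,\gea,\eqa$ hold up to an additive constant, and $\lem,\gem,\eqm$ up to a positive factor. These constants depend only on the universal machine, and we call them absolute. The relation $\asymp$ holds up to factors that may also depend on the measures.

Inside a complexity term, a computable object stands for a program for it. Our bounds hold for every choice of programs, including the choice that minimizes the term. We put $\m(x|y)=2^{-\K(x|y)}$ and use the following facts \cite{LV08}.
\begin{itemize}
\item $\K(x,y)\eqa\K(x)+\K(y|x,\K(x))$, and $\K(x,\K(x))\eqa\K(x)$.
\item $\K(k)\lea2\log(|k|+1)$ for integers $k$.
\item The coding theorem: if a fixed algorithm lower computes $f(x|y)\geq0$, and $\sum_xf(x|y)\leq2$, then $f(x|y)\lem\m(x|y)$. The sum need only be checked for the $y$ of interest, since an enumeration can be stopped before it passes 2.
\end{itemize}

Let $O_n=\{\alpha:\D(\alpha|\mu)>n\}$, where $\D(\alpha|\mu)=\infty$ if a prefix of $\alpha$ has measure 0. From $\mu$ we compute clopen sets $O_{n,s}$ that increase in $s$ to $O_n$, with $O_{n,s}=\emptyset$ for $s\leq n$. We have $2^{\D(\alpha|\mu)}\leq\sum_{x\sqsubset\alpha}\m(x)/\mu(x)$, and the right side has $\mu$-integral at most 1. Therefore
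\begin{equation}\label{eq:budget}
\mu(O_n)\leq2^{-n},\qquad\sum_{n}2^n\mu(O_n)\leq2,\qquad\mu(O_n)\lem2^{-n}\m(n|\mu),
\end{equation}
where the last bound is the coding theorem applied to the second. The next lemma is standard.

\begin{lmm}\label{lmm:small}
If $V$ is effectively open and $\mu(V)\leq2^{-a}$ for an integer $a$, then $\D(\alpha|\mu)\gea a-\K(V,a,\mu)$ for all $\alpha\in V$.

In particular, let $z$ be a tuple containing $n$ and $\mu$. Suppose a fixed algorithm, given $(z,\K(z),d)$, enumerates $V$ with $\mu(V)\leq2^{2-n-\K(z)-d}$. Then $V\subseteq O_n$ once $d$ exceeds an absolute constant.
\end{lmm}
\begin{prf}
Given $y=(V,a,\mu)$, enumerate a prefix-free set $W$ whose cylinders have union $V$. Let $f(x|y)=2^a\mu(x)[x\in W]$. Its sum is at most 1, so $\m(x)\gem\m(y)\m(x|y)\gem\m(y)2^a\mu(x)$ for $x\in W$. This is the first claim. For the second, take $a=n+\K(z)+d-2$. Then $\K(V,a,\mu)\lea\K(z)+\K(d)$, so $\D(\alpha|\mu)\gea n+d-\K(d)$ on $V$.
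\end{prf}

\section{Exact Tails}
In this section we prove Theorem A. Put $f=d\lambda/d(\lambda+\mu)$, $L=f/(1-f)$, and $G(r)=\lambda\{L>2^r\}$. Neither $L$ nor $G$ has to be computable. We have $\mu\{L=\infty\}=0$. For Borel sets $B$ and Borel functions $0\leq h\leq1$, the inequalities behind the Neyman--Pearson lemma give
\begin{equation}\label{eq:np}
\mu(B\cap\{L>2^r\})\leq2^{-r}\lambda(B),\qquad\int h\,d\lambda\leq2^r\int h\,d\mu+G(r).
\end{equation}
Taking $h=1$ shows $G(-1)\geq1/2$.

\begin{thr}[Exact Tails]\label{thr:tail}
For computable measures $\mu$ and $\lambda$ with no common atom, and $n\in\N$,
$$\min_{r\in\N}\big(2^{r-n}\m(n,r,\mu,\lambda)+G(r)\big)\lem\lambda(O_n)\lem\min_{r\in\N}\big(2^{r-n}\m(n,r|\mu,\lambda)+G(r)\big).$$
\end{thr}
\begin{prf}
We begin with the lower bound. Let $a_r=2^{r-n}\m(n,r,\mu,\lambda)$. Then $a_{r+1}\eqm a_r$ and $a_r\to\infty$. Let $r\in\N$ be least with $a_r\geq G(r)$. The minimum on the left is then at most $2a_r$.

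If $r\geq1$, then $G(r-1)>a_{r-1}\gem a_r$. If $r=0$, then $G(r-1)\geq1/2\geq a_r/2$. So for every $d$ above an absolute constant,
$$p=2^{-d}a_r\leq G(r-1).$$

There is a Borel set $B$ with $\lambda(B)\geq p$ and $\mu(B)\leq2^{1-r}p$. If $\lambda\{L=\infty\}\geq p$, take $B=\{L=\infty\}$. Otherwise, note that every atom of $\lambda$ is $\mu$-null, and so has $L=\infty$. Hence we can enlarge $\{L=\infty\}$ to a set $B\subseteq\{L>2^{r-1}\}$ with $\lambda(B)=p$ exactly, and apply (\ref{eq:np}).

Approximating $B$ in the measure $\lambda+\mu$ gives a clopen set $V$ with
$$\lambda(V)>p/2,\qquad\mu(V)<2^{2-r}p=2^{2-n-\K(z)-d},\qquad\text{where }z=(n,r,\mu,\lambda).$$
Both inequalities are strict, so such a set can be found by search from $(z,\K(z),d)$. By Lemma \ref{lmm:small}, $V\subseteq O_n$ for a suitable absolute $d$. Thus $\lambda(O_n)>2^{-d-1}a_r$.

For the upper bound, we cut $O_n$ into layers according to the $\lambda$-mass enumerated so far. For $s\geq1$ and $j\geq0$, define the intervals
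$$I_{n,s}=\big(\lambda(O_{n,s-1}),\lambda(O_{n,s})\big],\qquad J_j=(2^{-j-1},2^{-j}].$$
Let $\theta_{n,s,j}=|I_{n,s}\cap J_j|/|I_{n,s}|$, with value 0 if $I_{n,s}$ is empty. These numbers are lower computable from $\lambda$ and $\mu$: wait until $|I_{n,s}|>0$ is confirmed, and then compute the ratio. Put
$$h_{n,j}(\alpha)=\sum_s\theta_{n,s,j}\,[\alpha\in O_{n,s}\setminus O_{n,s-1}].$$
Then $\sum_jh_{n,j}(\alpha)\leq[\alpha\in O_n]$. By (\ref{eq:budget}), the lower computable numbers $2^n\int h_{n,j}\,d\mu$ have sum at most 2 over all $n$ and $j$. The coding theorem gives
\begin{equation}\label{eq:layer}
\int h_{n,j}\,d\mu\lem2^{-n}\m(n,j|\mu,\lambda).
\end{equation}

We may assume $\lambda(O_n)>0$. Choose $j$ with $2^{-j}\leq\lambda(O_n)<2^{1-j}$. The intervals $I_{n,s}$ cover the interior of $J_j$, so $\int h_{n,j}\,d\lambda=2^{-j-1}$. Fix any $r\in\N$. If $G(r)\geq2^{-j-2}$, then $\lambda(O_n)\leq8G(r)$. Otherwise (\ref{eq:np}) and (\ref{eq:layer}) give $2^{-j}\lem2^{r-n}\m(n,j|\mu,\lambda)$. This says that the integer
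$$\delta=r+j-n-\K(n,j|\mu,\lambda)$$
is bounded below by an absolute constant, and so $\K(\delta)\lea\delta$. Given $(\mu,\lambda)$, a shortest program for $(n,j)$ and the number $\delta$ together determine $r$. Therefore
$$\K(n,r|\mu,\lambda)\lea\K(n,j|\mu,\lambda)+\delta=r+j-n,$$
which gives $\lambda(O_n)<2^{1-j}\lem2^{r-n}\m(n,r|\mu,\lambda)$.
\end{prf}

\begin{cor}\label{cor:tail}
Let $\mu$ and $\lambda$ be computable with no common atom.
\begin{enumerate}
\item $\lambda(O_n)\gem2^{-n-\K(n,\mu,\lambda)}$.
\item If $\lambda\leq C\mu$ for some $C$, then $\lambda(O_n)\asymp2^{-n-\K(n)}$. Otherwise $2^{n+\K(n)}\lambda(O_n)\to\infty$.
\item If $G(r)\asymp2^{-ar}$ for a rational $a>0$, then $\lambda(O_n)\asymp2^{-\frac{a}{1+a}(n+\K(n))}$.
\end{enumerate}
\end{cor}
\begin{prf}
Item 1 follows from $\K(n,r,\mu,\lambda)\lea\K(n,\mu,\lambda)+r$.

The first case of item 2 follows from item 1 and (\ref{eq:budget}). In the second case, $G(r_0)>0$ for every $r_0$. Up to a constant factor, $2^{n+\K(n)}\lambda(O_n)$ is at least the smaller of $2^nG(r_0)$ and $\min_{r>r_0}2^{r-\K(r)}$. Let $n\to\infty$ and then $r_0\to\infty$.

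For item 3, take $r_0=\lfloor(n+\K(n))/(1+a)\rfloor$. Then $\K(n,r_0)=\K(n)+O(1)$, so at $r_0$ both summands in Theorem \ref{thr:tail} have the stated order. For $r<r_0$, the second summand is no smaller. For $r>r_0$, the first is no smaller up to a constant factor, because $\K(n,r)\lea\K(n,r_0)+r-r_0$.
\end{prf}

\begin{exm}
Read sequences as reals in $[0,1]$. Let $\mu$ be uniform and let $\lambda$ have density $1/(2\sqrt{x})$. Then $G(r)=2^{-r-1}$, so $\lambda(O_n)\asymp2^{-(n+\K(n))/2}$. This is the square root of the bound in (\ref{eq:old}).
\end{exm}

\section{Dynamical Systems}
In this section we prove Theorem B by enumerating a set of small measure that no long orbit segment can avoid. The first step is a greedy tower construction in the manner of Krieger's marker lemma \cite{Kri82}. Well spaced markers alone do not suffice for non-invertible maps. For example, for the map that deletes the least element of an infinite subset of $\N$, every Borel set contains or misses an entire orbit (see \cite{KST99}).

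The second step therefore treats the segments that climb no full tower. It uses the least-label rule of winnowing \cite{SWA03}, whose link to hitting sets is described in \cite{ZKM20}. The labels are chosen by the method of conditional expectations \cite{Rag88}.

Let $(X,\mu)$ be a probability space and let $T:X\to X$ be measurable. Let $Y_0,Y_1,\dots$ be measurable sets that separate the points of $X$. Let $\A$ be the Boolean algebra generated by the sets $T^{-i}Y_k$, with its members given as finite expressions. It is closed under $T^{-1}$.

\begin{lmm}\label{lmm:hit}
Given $M\geq1$ and a program that computes $\mu$ on $\A$, one can enumerate members of $\A$ whose union $V$ has these properties.
\begin{enumerate}
\item $\mu(V)\leq7/M$.
\item If $\alpha,T\alpha,\dots,T^{3M-1}\alpha$ are distinct, then one of them lies in $V$.
\end{enumerate}
\end{lmm}
\begin{prf}
\emph{Towers.} List $\A$ as $W_0,W_1,\dots$ and put $Q_k=W_k\setminus\bigcup_{0<i<M}T^{-i}W_k$. Then $Q_k\cap T^{-i}Q_k=\emptyset$ for $0<i<M$. Since $\A$ separates points, every $\alpha$ that differs from $T\alpha,\dots,T^{M-1}\alpha$ lies in some $Q_k$. Define by induction on $k$
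$$Z_k=\bigcup_{k'<k}\ \bigcup_{0\leq i<M}T^{-i}B_{k'},\qquad B_k=Q_k\setminus Z_k,\qquad E_{k,i}=(T^{-i}B_k)\setminus Z_k\quad(0\leq i<M).$$
We call the sets $E_{k,i}$ \emph{cells}, and the sets $E_{k,M-1}$ \emph{top cells}. For fixed $k$ the cells partition $Z_{k+1}\setminus Z_k$. So all cells are pairwise disjoint. They cover every $Q_k$, since $Q_k\subseteq Z_{k+1}$. They also have two properties.
\begin{enumerate}
\item[(a)] If $\alpha\in E_{k,i}$ and $i\geq1$, then $T\alpha\in E_{k,i-1}$.
\item[(b)] If $\alpha\in E_{k,0}$ and $T\alpha\in E_{k',i'}$ with $i'<M-1$, then $k<k'$.
\end{enumerate}
For (a), we need only show $T\alpha\notin Z_k$. Otherwise $T^j\alpha\in B_{k'}$ for some $k'<k$ and $1\leq j\leq M$. If $j<M$, then $\alpha\in Z_k$, contrary to $\alpha\in E_{k,i}$. If $j=M$, then $T^i\alpha\in T^{-(M-i)}B_{k'}\subseteq Z_k$, contrary to $T^i\alpha\in B_k$.

For (b), we have $\alpha\in T^{-(i'+1)}B_{k'}\subseteq Z_{k'+1}$, so $k\leq k'$. Equality would put $\alpha$ in the empty set $Q_k\cap T^{-(i'+1)}Q_k$.

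Give $E_{k,i}$ the \emph{index} $kM+(M-1-i)$. By (a) and (b), whenever an orbit steps from a cell to a cell that is not a top cell, the index strictly increases.

For each $k$, search for an $i$ with
$$\mu(E_{k,i})<\frac1M\Big(\mu(Z_{k+1}\setminus Z_k)+2^{-k-1}\Big).$$
One exists by averaging. Let $V_1$ be the union of the chosen cells, so that $\mu(V_1)\leq2/M$. By (a), an orbit that is in a top cell at time $t$ meets $V_1$ at one of the times $t,\dots,t+M-1$.

\emph{Labels.} We will give the cell of index $s$ a label $u_s\in\{1,\dots,M\}$. Call a list of $M$ labels \emph{extreme} if its minimum is attained in the first or last place, with ties allowed. A uniformly random list is extreme with probability at most
$$\frac2M\sum_{a=1}^M\Big(\frac aM\Big)^{M-1}\leq2\Big(\int_0^1x^{M-1}dx+\frac1M\Big)=\frac4M.$$
Let $V_2$ be the set of $\alpha$ such that $\alpha,T\alpha,\dots,T^{M-1}\alpha$ lie in cells of strictly increasing index whose labels form an extreme list.

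Suppose $u_0,\dots,u_{s-1}$ have been chosen. For $\alpha\in X$, let $\ell_s(\alpha)$ be the largest $\ell\in\{0,\dots,M\}$ such that $\alpha,\dots,T^{\ell-1}\alpha$ lie in cells of strictly increasing index, all below $s$. Take the labels of these cells and append $M-\ell_s(\alpha)$ independent uniform labels. Let $\varphi_s(\alpha)$ be the probability that the resulting list is extreme. The function $\varphi_s$ takes finitely many rational values, on members of $\A$ that can be computed from the labels. So $\int\varphi_s\,d\mu$ is computable. Also $\varphi_0\leq4/M$.

In passing from $s$ to $s+1$, either $\ell_s(\alpha)$ is unchanged, or it grows by one and the added cell has index $s$. Which case occurs does not depend on $u_s$. In the second case, the first random label is replaced by $u_s$. In both cases, the average of $\varphi_{s+1}(\alpha)$ over the $M$ values of $u_s$ is $\varphi_s(\alpha)$. So a search finds $u_s$ with
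$$\int\varphi_{s+1}\,d\mu<\int\varphi_s\,d\mu+2^{-s-1}/M.$$
All these integrals are thus at most $5/M$. If $\alpha\in V_2$, then $\varphi_s(\alpha)=1$ for all large $s$. Fatou's lemma gives $\mu(V_2)\leq5/M$. The labels are computable, so $V_2$ is an enumerable union of members of $\A$. Put $V=V_1\cup V_2$.

\emph{Hitting.} Let the states $\alpha_t=T^t\alpha$, $0\leq t<3M$, be distinct. Each of $\alpha_0,\dots,\alpha_{2M-2}$ differs from its next $M-1$ iterates, and so lies in a cell. If one of these cells is a top cell, then the segment meets $V_1$. Otherwise their indices strictly increase. Let $p\leq2M-2$ be a position where their least label occurs. If $p\leq M-1$, then $\alpha_p\in V_2$. If $p>M-1$, then $\alpha_{p-M+1}\in V_2$.
\end{prf}

\begin{thr}[Bounded Gaps]\label{thr:orbit}
Let $\mu$ be a computable measure. Let $T$ be a partial computable map on $\IS$ whose iterates are all defined $\mu$-almost everywhere.
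\begin{enumerate}
\item Any $2^j$ distinct consecutive states of an orbit include one with $\D(\cdot|\mu)\gea j-\K(j,\mu,T)$.
\item For an absolute constant $c$, any $2^{n+\K(n,\mu,T)+c}$ distinct consecutive states of an orbit include a member of $O_n$.
\end{enumerate}
\end{thr}
\begin{prf}
Let $X$ be the set on which all iterates are defined. Then $T(X)\subseteq X$ and $\mu(X)=1$.

Suppose the first state $\alpha$ is not in $X$. Then for some $i$ and $\ell$, it lies outside the effectively open set on which $\ell$ bits of the $i$th iterate get computed. That set has measure 1. So from any $a$ we can compute a clopen set of measure below $2^{-a}$ that contains $\alpha$. Lemma \ref{lmm:small} gives $\D(\alpha|\mu)=\infty$. We may therefore assume $\alpha\in X$. We may also assume $j\geq2$, since $\D\gea0$ everywhere.

Let the $Y_k$ be the sets $X\cap\Gamma_x$. On $X$, each condition $x\sqsubset T^i\beta$ is decided after reading finitely many bits of $\beta$. So for $W\in\A$ we can compute effectively open sets $W^+$ and $W^-$ with $W^+\cap X=W$ and $W^-\cap X=X\setminus W$. Then $\mu(W)=\mu(W^+)=1-\mu(W^-)$ is computable.

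Apply Lemma \ref{lmm:hit} with $M=2^{j-2}$, and replace each enumerated $W$ by $W^+$. The union is effectively open, is computed from $(j,\mu,T)$, and has measure at most $2^{5-j}$. It contains one of the $2^j$ states. Lemma \ref{lmm:small} gives item 1.

For item 2, take $j=n+\K(n,\mu,T)+c$. Then $\K(j,\mu,T)\lea\K(n,\mu,T)+\K(c)$, so the deficiency in item 1 exceeds $n$ for large $c$.
\end{prf}

Cutting a segment into $2^k$ blocks gives the next corollary. For computable maps it improves the main theorem of \cite{Eps22b}: it holds for every starting state and every time window, with no term $s_\alpha$.

\begin{cor}
Let $\mu$ and $T$ be as in Theorem \ref{thr:orbit}, and let $k\leq m$. Among any $2^m$ distinct consecutive states of an orbit, at least $2^k$ have $\D(\cdot|\mu)\gea m-k-\K(m-k,\mu,T)$.
\end{cor}

\begin{cor}\label{cor:inv}
Let $\mu$ and $T$ be as in Theorem \ref{thr:orbit}. Every $T$-invariant measure $\lambda$ that gives mass 0 to the periodic points, computable or not, has $\lambda(O_n)\gem2^{-n-\K(n,\mu,T)}$.
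\end{cor}
\begin{prf}
By invariance, the preimages of the set of periodic points are $\lambda$-null. So $\lambda$-almost every orbit is infinite. With $N=2^{n+\K(n,\mu,T)+c}$, we get $1\leq\sum_{i<N}\lambda(T^{-i}O_n)=N\lambda(O_n)$.
\end{prf}

The shift has constant complexity and countably many periodic points. This gives the bound for shift-invariant measures stated in the introduction.

\subsection{Metric Spaces and Flows}
We use three facts about a computable metric space $\mathcal{X}$, all from \cite{HR09}.
\begin{itemize}
\item A measure is computable exactly when its values on effectively open sets are uniformly lower computable.
\item For a computable measure $\nu$, there is a basis of balls, with ideal centers and uniformly computable radii, whose spheres are all $\nu$-null.
\item For a computable measure $\mu$, the lower computable functions $\mathcal{X}\to[0,\infty]$ of finite $\mu$-integral have a largest member $\tb_\mu$, up to a constant factor. It is infinite outside every effectively open set of $\mu$-measure 1.
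\end{itemize}

\begin{thr}\label{thr:metric}
Let $\mu$ be a computable measure on $\mathcal{X}$, and let $T_0,T_1,\dots$ be uniformly computable total maps from $\mathcal{X}$ to itself. There is $c$ such that, for all $j$ and $e$, any $2^j$ distinct consecutive states of a $T_e$-orbit include one with $\log\tb_\mu>j-\K(j,e)-c$.
\end{thr}
\begin{prf}
The measure $\nu=\sum_{e,i}2^{-e-i-2}\mu\circ T_e^{-i}$ is computable. Take a basis of balls with $\nu$-null spheres. Let $X_e$ be the set of points whose $T_e$-orbit avoids all these spheres. It is mapped into itself by $T_e$, and it is an intersection of effectively open sets of $\mu$-measure 1. Thus $\tb_\mu=\infty$ off $X_e$, and we may assume that the orbit starts in $X_e$. Constants are integrable, so we may also assume $j\geq2$.

Let the $Y_k$ be the traces of the balls on $X_e$. Lying strictly inside a ball and lying strictly outside it are both effectively open conditions. So the sets $W^+$ and $W^-$ exist as in the proof of Theorem \ref{thr:orbit}. That proof gives uniformly effectively open sets $V_{j,e}$, with $\mu(V_{j,e})\leq2^{5-j}$, that meet all the segments in question. The function $\sum_{j,e}2^j\m(j,e)[\alpha\in V_{j,e}]$ is lower computable and integrable. So it is at most a constant multiple of $\tb_\mu$.
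\end{prf}

\begin{cor}\label{cor:flow}
Let $\mu$ be a computable measure on $\mathcal{X}$. Let $(S^t)_{t\in\R}$ be a flow on $\mathcal{X}$ that is computable in $(t,\alpha)$. There is $c$ such that, for all $n,b\in\N$ and every $\alpha$ for which $t\mapsto S^t\alpha$ is injective on $[0,2^{-b})$,
$$\mathrm{Leb}\{t\in[0,1]:\tb_\mu(S^t\alpha)>2^n\}\geq2^{-n-\K(n,b)-c}.$$
\end{cor}
\begin{prf}
Apply Theorem \ref{thr:metric} with $T_e=S^{2^{-e}}$, $j=n+\K(n,b)+c$ and $e=j+b$. Since $\K(j,e)\lea\K(n,b)+\K(c)$, it yields $\tb_\mu>2^n$ when $c$ is large. Fix $u\in[0,2^{-e})$ and consider the times $u+i2^{-e}$ for $i<2^e$. Any $2^j$ consecutive ones give distinct states. So at least $2^b$ of these times belong to the set. Integrating over $u$ gives measure at least $2^{b-e}=2^{-j}$.
\end{prf}

Corollary 4 of \cite{Eps23} gives this rate for measure-preserving flows, assuming $\I(\alpha:\ch)<\infty$. Our injectivity condition holds, for some $b$, at every point that the flow does not fix. At a fixed point with finite $\tb_\mu$, no such bound is possible.

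\subsection{Necessity of the Gap and of the Domain Condition}
Suppose $T$ preserves $\mu$ and $\mu$-almost every orbit is infinite. By (\ref{eq:budget}), there is $c_\mu$ such that $N\mu(O_n)\leq1/2$ whenever $N\leq2^{n+\K(n)-c_\mu}$. For such $N$, at least half of all starting states, in measure, avoid $O_n$ for $N$ steps. So for every such system, the gap in Theorem \ref{thr:orbit} is optimal up to a factor independent of $n$.

The condition on the domain of $T$ cannot be dropped. The proof uses Ku\v{c}era--G\'acs coding \cite{Kuc85,Gac86}.

\begin{prp}
For the uniform measure $\mu$, there is a partial computable map $T$ with an infinite orbit whose states all have $\D(\cdot|\mu)\leq1$.
\end{prp}
\begin{prf}
Let $P$ be the complement of $O_1$, so that $\mu(P)\geq1/2$. Put $\ell_0=0$ and $\ell_{k+1}=\ell_k+k+2$. Call a string $x$ of length $\ell_k$ \emph{good} if $\mu(P\cap\Gamma_x)\geq2^{-k-1}\mu(x)$. The empty string is good, and the strings that are not good can be enumerated. A good $x$ has at least two good extensions of length $\ell_{k+1}$. Otherwise the relative measure of $P$ in $\Gamma_x$ would be below $2^{-k-2}+2^{-k-2}$.

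For $\beta\in\IS$, build $\psi(\beta)\in P$ by moving to the leftmost or rightmost good extension, according to whether the next bit of $\beta$ is 0 or 1. A partial computable map $\Psi$ recovers $\beta$ from $\psi(\beta)$. At each step, it waits until all extensions on one side of the chosen one are found not to be good. Let $T\alpha$ be $\Psi(\alpha)$ without its first bit.

Fix a sequence $b_0b_1\dots$ that is not eventually periodic. The first $k$ bits of $\beta$ determine the first $k$ bits of $\psi(\beta)$. So the maps $f_i(\beta)=\psi(b_i\beta)$ contract the usual metric by a factor of at least 2. As $j\to\infty$, the nested compact sets $f_if_{i+1}\cdots f_j(\IS)$ shrink to a point $\alpha_i$, and $\alpha_i=\psi(b_i\alpha_{i+1})$. Thus $\alpha_i\in P$ and $T\alpha_i=\alpha_{i+1}$. Since $\alpha_i$ determines $b_ib_{i+1}\dots$, the states are distinct.
\end{prf}

\section{Sampling Methods}
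Write $\m_{\geq i}(z)=\sum_{t\geq i}\m(z,t)$. We mark strings at random, as in Lemma 1 of \cite{Eps22a}. Here the marking is done in infinitely many rounds, and each round serves all sample sizes up to some bound. A pessimistic estimator \cite{Rag88} makes the choices computable.

\begin{lmm}\label{lmm:mark}
Let $\mu$ be a computable measure, $A$ a continuous sampling method, and $a\in\N$. Let $(t_s,w_s)_{s\geq1}$ be a computable sequence with $t_s\in\N$, rational $w_s\geq0$, and $\sum_sw_s\leq1$. Put $\rho_i=\sum_{s:\,t_s\geq i}w_s$. Uniformly in these data, one can enumerate an open set $V$ with $\mu(V)\leq2^{2-a}$ such that, for all $i\geq a$,
$$\Pr\big(|A(2^i)\cap V|<2^{i-a-3}\rho_i\big)\leq2^{i-a+2}\exp(-2^{i-a-3}\rho_i).$$
\end{lmm}
\begin{prf}
We build clopen sets $\emptyset=V_0\subseteq V_1\subseteq\dots$ with union $V$. Let $N_{i,s}=|A(2^i)\cap V_s|$, and let $\rho_{i,s}$ be the part of $\rho_i$ that comes from the first $s$ pairs. Define
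\begin{align*}
F_{i,s}&=[N_{i,s}<2^{i-1}]\,\exp(2^{i-a-2}\rho_{i,s}-N_{i,s}),\\
\Phi_s&=2^a\mu(V_s)-\sum_{u\leq s}w_u+\sum_{i\geq a}2^{a-i}\,\E F_{i,s}.
\end{align*}
Then $\Phi_0=2$. The number $\Phi_s$ is computable from $V_s$. Indeed, $N_{i,s}$ has a computable distribution because $A$ succeeds almost surely, and $F_{i,s}\leq1$ for $i>\max_{u\leq s}t_u$.

We claim that some clopen $V_s\supseteq V_{s-1}$ has $\Phi_s<\Phi_{s-1}+2^{-s}$. Add each cylinder of length $\ell$ to $V_{s-1}$ independently, with probability $p=2^{-a}w_s$. The expected increase of $2^a\mu(V_s)$ is at most $w_s$. For $i>t_s$, we always have $F_{i,s}\leq F_{i,s-1}$.

For $a\leq i\leq t_s$, fix an outcome of $A(2^i)$ whose members have distinct prefixes of length $\ell$. If $F_{i,s-1}=0$, then $F_{i,s}=0$. Otherwise more than $2^{i-1}$ members lie outside $V_{s-1}$, and each enters $V_s$ independently with probability $p$. As $1-1/e>1/2$, the mean of $F_{i,s}/F_{i,s-1}$ over the added cylinders is at most
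$$\exp(2^{i-2}p)\,(1-p/2)^{2^{i-1}}\leq1.$$
The remaining outcomes have probability tending to 0 as $\ell\to\infty$. Only finitely many $i$ are involved, and $F_{i,s}\leq\exp(2^i)$. So for large $\ell$, the mean of $\Phi_s$ is below $\Phi_{s-1}+2^{-s}$. This proves the claim, and a search finds such a $V_s$.

Now $\Phi_s<3$ for all $s$. Hence $2^a\mu(V_s)\leq4$ and $\E F_{i,s}\leq2^{i-a+2}$. If $|A(2^i)\cap V|<2^{i-a-3}\rho_i$, then $\lim_sF_{i,s}\geq\exp(2^{i-a-3}\rho_i)$. Fatou's lemma and Markov's inequality finish the proof.
\end{prf}

\begin{thr}[Counting Outliers]\label{thr:count}
There is an absolute $c>0$ such that, for every computable measure $\mu$, continuous sampling method $A$, and $n,i\in\N$,
$$\Pr\big(|A(2^i)\cap O_n|<R\big)\leq2e^{-R},\qquad\text{where }R=c\,2^{i-n}\m_{\geq i}(n,\mu,A).$$
\end{thr}
\begin{prf}
Let $z=(n,\mu,A)$ and $a=n+\K(z)+d$. Let the pairs $(t_s,w_s)$ list the increments in a computation from below of $t\mapsto\m(t|z,\K(z))$. By Lemma \ref{lmm:small}, the set $V$ of Lemma \ref{lmm:mark} lies in $O_n$ for a suitable absolute $d$. By the chain rule, $\rho_i\eqm\m_{\geq i}(z)/\m(z)$. So
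$$y=2^{i-a-3}\rho_i\eqm2^{i-n}\m_{\geq i}(z).$$
Let $q=\Pr(|A(2^i)\cap O_n|<y)$.

If $i\geq a$, then $\rho_i\geq\m(i|z,\K(z))\gem(i-a+1)^{-2}$, and so $2^{i-a}\lem y^2$. Lemma \ref{lmm:mark} then gives $q\leq be^{-y/2}$ for an absolute $b\geq2$. If $i<a$, then $y\leq1$ and the same bound is trivial. With $\theta=1/\log b\leq1$, we get $q\leq q^\theta\leq2e^{-\theta y/2}$. Choose $c$ so small that $R\leq\theta y/2$.
\end{prf}

\subsection{Discrete Sampling Methods}
A discrete sampling method, on input $N$, almost surely halts with $N$ distinct strings. Let $P=(P_n)$ be uniformly computable measures on strings. A test is a lower computable function $t\geq0$ with $P_n\{x:t(x|n)\geq r\}\leq1/r$ for all $n$ and $r>0$. Let $\dbar_n(x|P)$ be the logarithm of a test that is largest up to a constant factor.

Theorem B of \cite{Eps22a} finds one member of $A(2^n)$ with $\dbar_n>n-k-O(1)$, with probability at least $1-2e^{-2^k}$. The same probability suffices for $2^k$ such members, and for all lower levels at once.

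\begin{cor}
For such $P$ and a discrete sampling method $A$, there is $c$ such that the following holds for all $0\leq k\leq n$, with probability at least $1-e^{-2^k}$. For every integer $j\in[k,n]$, at least $2^j$ members of $A(2^n)$ have $\dbar_n(\cdot|P)>n-j-c$.
\end{cor}
\begin{prf}
Identify a string with its self-delimiting code followed by zeros. For $0\leq j\leq n-6$, apply Lemma \ref{lmm:mark} with $\mu=P_n$, $a=n-j-6$, and the single nonzero pair $(n,1)$. This gives a set $V_{n,j}$ with $P_n(V_{n,j})\leq2^{j+8-n}$. It contains fewer than $2^j$ members of $A(2^n)$ with probability at most
$$2^{j+8}\exp(-2^{j+3})\leq\exp(-2^{j+1}).$$
For the remaining $j\leq n$, let $V_{n,j}$ be the whole space, which satisfies both bounds.

Since $\sum_{j'\leq j}P_n(V_{n,j'})\leq2^{j+9-n}$, the function $t(x|n)=\max_j2^{n-j-9}[x\in V_{n,j}]$ is a test. So $\dbar_n>n-j-O(1)$ on $V_{n,j}$. Finally, $\sum_{j\geq k}\exp(-2^{j+1})\leq e^{-2^k}$.
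\end{prf}

\subsection{Sequences of Measures}
Applied to the $s$th member of a computable sequence of measures, inequality (\ref{eq:old}) pays for a description of $s$. The next corollary replaces that single term by a whole tail sum.

\begin{cor}\label{cor:family}
For a computable measure $\mu$, uniformly computable non-atomic measures $\Lambda=(\lambda_s)$, and all $n$ and $s$, we have $\lambda_s(O_n)\gem2^{-n}\m_{\geq s}(n,\mu,\Lambda)$.
\end{cor}
\begin{prf}
Let $z=(n,\mu,\Lambda)$. When $i$ codes the pair $(s,u)$, let $A(2^i)$ consist of $2^i$ independent draws from $\lambda_s$. On other inputs, let $A$ draw from $\lambda_0$. In Theorem \ref{thr:count} we then have
$$R\gem2^{i-n}\m_{\geq i}(z)\gem2^{i-n}\m(z)/(i+1)^2.$$
A positive lower bound for $\m(z)$ can be computed from the length of $z$. So from $(z,s)$ we can compute a code $i=g(z,s)$ of a pair $(s,u)$ for which $R\geq2$. The expected number of outliers is then $2^i\lambda_s(O_n)\geq R(1-2e^{-2})\geq R/2$. Thus $\lambda_s(O_n)\gem2^{-n}\m_{\geq g(z,s)}(z)$.

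The map $t\mapsto t+\max_{s'\leq t}g(z,s')$ is injective and computable from $z$. It sends every $t\geq s$ to a number at least $g(z,s)$. Hence $\m_{\geq g(z,s)}(z)\gem\m_{\geq s}(z)$.
\end{prf}

\subsection{Necessity of the Tail Sum}
\begin{prp}
For every computable non-atomic $\mu$, there are uniformly computable non-atomic measures $\lambda_s$ with $\lambda_s(O_n)\asymp2^{-n}\m_{\geq s}(n)$ for all $n\geq1$ and $s\in\N$.
\end{prp}
\begin{prf}
The set $\bigcup_{n\geq1}O_{n,s}$ is clopen and lies in $O_1$, so its measure is at most $1/2$. Let $\lambda_s$ be $\mu$ conditioned on its complement. The computable numbers $2^n\mu(O_{n,t}\setminus O_{n,t-1})$ have sum at most 2 over all $n$ and $t$, by (\ref{eq:budget}). So the coding theorem gives
$$\lambda_s(O_n)\leq2\sum_{t>s}\mu(O_{n,t}\setminus O_{n,t-1})\lem2^{-n}\sum_{t>s}\m(n,t|\mu).$$
The lower bound is Corollary \ref{cor:family}.
\end{prf}

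Let $A(2^i)$ consist of $2^i$ independent draws from this $\lambda_i$, and let $R$ be as in Theorem \ref{thr:count}. For $n\geq2$, we have $\lambda_i(O_n)\leq1/2$. The expected number of outliers is $O(R)$, and the probability of seeing none is $(1-\lambda_i(O_n))^{2^i}\geq e^{-O(R)}$. So both the count and the exponent in Theorem \ref{thr:count} are optimal, up to factors depending on $\mu$.

\section{Discussion}
The results separate sampling from dynamics. A sampling method can drive its expected fraction of level $n$ outliers to zero, though no faster than $2^{-n}\m_{\geq i}(n)$ at sample size $2^i$. An infinite orbit of a total computable map cannot do this at all. The reason is that each state determines its successors. If the next $M$ states would escape the marked set, we can mark the present state instead. A sampling method hides its random bits, so this repair is not available.

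Corollary \ref{cor:inv} trades the computability of $\lambda$ for that of $T$. It therefore does not cover the uncomputable maps allowed in \cite{Eps22a,Eps22b}. We also leave open the exact tail when $\mu$ and $\lambda$ share atoms, and the optimal dependence of the gap on $T$.

\begin{thebibliography}{SWA03}
\bibitem[Eps22a]{Eps22a} S. Epstein. The outlier theorem revisited. arXiv:2203.08733, 2022.
\bibitem[Eps22b]{Eps22b} S. Epstein. Outliers, dynamics, and the Independence Postulate. arXiv:2207.03955, 2022.
\bibitem[Eps23]{Eps23} S. Epstein. Uniform tests and algorithmic thermodynamic entropy. arXiv:2303.05619, 2023.
\bibitem[G\'ac86]{Gac86} P. G\'acs. Every sequence is reducible to a random one. \emph{Information and Control}, 70:186--192, 1986.
\bibitem[HR09]{HR09} M. Hoyrup and C. Rojas. Computability of probability measures and Martin-L\"of randomness over metric spaces. \emph{Information and Computation}, 207:830--847, 2009.
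\bibitem[KST99]{KST99} A. Kechris, S. Solecki, and S. Todorcevic. Borel chromatic numbers. \emph{Advances in Mathematics}, 141:1--44, 1999.
\bibitem[Kri82]{Kri82} W. Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems}, 2:195--202, 1982.
\bibitem[Ku\v{c}85]{Kuc85} A. Ku\v{c}era. Measure, $\Pi^0_1$-classes and complete extensions of PA. In \emph{Recursion Theory Week}, Lecture Notes in Mathematics 1141, pages 245--259, 1985.
\bibitem[LV08]{LV08} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.
\bibitem[Rag88]{Rag88} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 37:130--143, 1988.
\bibitem[SWA03]{SWA03} S. Schleimer, D. Wilkerson, and A. Aiken. Winnowing: local algorithms for document fingerprinting. In \emph{Proceedings of ACM SIGMOD}, pages 76--85, 2003.
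\bibitem[ZKM20]{ZKM20} H. Zheng, C. Kingsford, and G. Mar\c{c}ais. Lower density selection schemes via small universal hitting sets with short remaining path length. arXiv:2001.06550, 2020.
\end{thebibliography}
\end{document}
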